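# Exact Closure Theorems for Abstract Awareness Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closure problem asks which event models keep a given class of models closed under product update. For eight group properties of abstract awareness models, Proietti, Velázquez-Quesada and Yuste-Ginel gave sufficient conditions. We solve the problem exactly for every combination of these properties: an event model preserves the class if and only if it is equivalent, over that class, to one satisfying explicit inclusions between its effects. For four of the properties the inclusions are weaker than the known ones and admit new updates. The conversion can require exponentially many events, and we determine the exponent. We then obtain an exact closure theorem for all properties expressed by a one-object schema with only positive boxes, combined with any choice of reflexivity, symmetry, transitivity and Euclideanness. Without frame conditions, these are precisely the schema-defined classes for which conditions that ignore preconditions can capture all preserving updates. Again without frame conditions, deciding preservation for a fixed one-object schema is always trivial, coNP-complete or PSPACE-complete. Finally, for the group properties, we identify the largest class of event models whose reduction calculus is sound and complete.

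## 1 Introduction

Awareness logic [9] supplements a relational model with a record of what each agent has at her disposal in each world. Proietti, Velázquez-Quesada and Yuste-Ginel [12] study this idea abstractly. In their $\mathbf O$-models, agents own objects, which may be formulas, arguments or normative demands. Applications impose links between ownership and accessibility, such as introspection, and an update with an event model [4] can break these links. The *closure problem* is to find event models that do not.

Several results address this problem. Aucher [2] gives conditions for preserving seriality, and Son et al. [15] give sufficient conditions for preserving certain KD45 models. Balbiani et al. [3] examine how failures of closure affect the logic of public announcements. Properties of awareness are treated in [13] and, more generally, in the main theorem of [12], which covers eight group properties. That theorem is, to our knowledge, the most general one available for such properties. It gives sufficient conditions only, and so does not tell a modeller whether a rejected action is really incompatible with the class.

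Our first aim is to close this gap. We weaken the conditions of [12] and prove that, up to equivalence, they then describe *all* event models that preserve a combination of group properties (Theorem 1). We next extend the characterisation to one-object schemas of any modal depth whose boxes are positive, together with the usual universal frame conditions (Theorem 2). Over arbitrary frames, no other schema-defined classes admit a characterisation of this kind (Theorem 3). Our second aim is to settle the complexity of preservation for every fixed one-object schema over arbitrary frames (Theorem 4).

The proofs use several existing techniques. Splitting events according to the formulas true before an update is known from normal forms for factual change [7] and from canonical action models [8, 14]. We combine it with filtration [5, 6], so that the split event model inherits the properties of the class. Theorem 3 involves a global variant of the modal Łoś–Tarski theorem [1]. The upper bounds in Theorem 4 adapt Ladner's algorithm [11] and the small-model argument for bounded depth [10].

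Section 2 fixes the framework, and Section 3 presents the closure theorems. Section 4 deals with complexity and Section 5 with axiomatisation. Section 6 concludes. Full proofs are in the Appendix.

## 2 Basic framework

Fix a set $\mathsf{Ag}$ of $n\geq1$ agents, a countably infinite set $\mathsf{At}$ of atoms, and a countable non-empty set $\mathbf O$ of objects. Definitions 1 and 3 and the group properties come from [12].

**Definition 1 (Models and language).** An *$\mathbf O$-model* $\mathcal M=(\mathcal W,\mathcal R,\mathcal O,\mathcal V)$ consists of a non-empty set of worlds, relations $\mathcal R_i$ on it, sets $\mathcal O_i(w)\subseteq\mathbf O$, and a valuation of the atoms. The language $\mathcal L$ is
$$\varphi::=\top\mid p\mid \mathrm O_i o\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Box_i\varphi .$$
The formula $\mathrm O_io$ holds at $w$ iff $o\in\mathcal O_i(w)$, and the other clauses are standard. We write $\mathcal M\models\varphi$ for truth at all worlds.

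An element of $\mathcal R_i$ is an *$i$-arrow*. A *homomorphism* is a map sending $i$-arrows to $i$-arrows for every $i$. Submodels are induced submodels. We put $\mathrm O_i^+o=\mathrm O_io$ and $\mathrm O_i^-o=\neg\mathrm O_io$, and write $\bar\epsilon$ for the sign opposite to $\epsilon$.

### 2.1 Properties of O-models

**Definition 2 (Schemas and classes).** A *schema* $\gamma(x)$ is built from $\top$ and the expressions $\mathrm O_ix$ by Boolean connectives and boxes. It has one object variable and no atoms. It is a *box schema* if it is built from $\top,\bot,\mathrm O_i^\pm x$ using only $\wedge,\vee,\Box_i$.

A *frame specification* $\Lambda$ assigns to each agent some, possibly none, of reflexivity, symmetry, transitivity and Euclideanness. The class $\mathfrak M(\gamma,\Lambda)$ consists of the models $\mathcal M$ whose relations satisfy $\Lambda$ and such that $\mathcal M\models\gamma(o)$ for all $o\in\mathbf O$. We write $\mathfrak M(\gamma)$ when $\Lambda$ imposes nothing.

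Seriality is covered by the schema $\Diamond_i\top$, which is not a box schema.

**Group properties** Let $f$ be a partial function from agents to non-empty sets of agents. A group property $\mathbb P$ consists of a pair of signs $(\epsilon,\delta)$ from Table 1 and a quantifier, *for all* or *for some*. A model *$f$-satisfies* $\mathbb P$ if, for each $i\in Dom(f)$, it globally satisfies all instances of
$$\mathrm O_i^\epsilon x\to\Box_i\bigwedge_{j\in f(i)}\mathrm O_j^\delta x\quad\text{(for all)},\qquad\qquad \mathrm O_i^\epsilon x\to\Box_i\bigvee_{j\in f(i)}\mathrm O_j^\delta x\quad\text{(for some)}.$$

| | preservation | anti-preservation | inversion | anti-inversion |
|---|---|---|---|---|
| $(\epsilon,\delta)$ | $(+,+)$ | $(-,-)$ | $(+,-)$ | $(-,+)$ |

*Table 1: The signs of the group properties.*

A *group class* $\mathfrak M(f_1\text{-}\mathbb P_1,\dots,f_m\text{-}\mathbb P_m)$ consists of the models that $f_r$-satisfy $\mathbb P_r$ for each $r$. It is defined by a box schema.

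**The sign graph** The *vector* of $o$ at $w$ is the $a\in\{+,-\}^{\mathsf{Ag}}$ with $a_i=+$ iff $o\in\mathcal O_i(w)$. The *sign graph* of a group class has these $2^n$ vectors as nodes. It has an arrow $a\to_i b$ iff, for each defining property $f\text{-}\mathbb P$ with $i\in Dom(f)$,
$$a_i=\epsilon\quad\text{implies}\quad b_j=\delta\ \text{ for all (respectively, some) } j\in f(i).$$
Thus a model is in the class iff, for each object, sending a world to the vector of that object is a homomorphism into the sign graph.

### 2.2 Event models

**Definition 3 (Event models and product update).** An *event model* $\mathcal E=(\mathcal S,\mathcal T,\mathsf{pre},\mathsf{eff})$ has a finite non-empty set of events, relations $\mathcal T_i$, preconditions $\mathsf{pre}(s)\in\mathcal L$, and disjoint finite sets $\mathsf{eff}_i^+(s),\mathsf{eff}_i^-(s)\subseteq\mathbf O$.

The worlds of $\mathcal M\otimes\mathcal E$ are the pairs $(w,s)$ with $\mathcal M,w\models\mathsf{pre}(s)$. There is an $i$-arrow from $(w,s)$ to $(u,t)$ iff $w\mathcal R_iu$ and $s\mathcal T_it$. At $(w,s)$, atoms are evaluated as at $w$, and agent $i$ owns $(\mathcal O_i(w)\cup\mathsf{eff}_i^+(s))\setminus\mathsf{eff}_i^-(s)$. The product is undefined if it has no worlds.

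Let $X(\mathcal E)$ be the finite set of objects occurring in effects. For a vector $a$, let $s_o(a)$ be the result of overwriting $a_i$ by $\epsilon$ whenever $o\in\mathsf{eff}_i^\epsilon(s)$.

The usual regression $\varphi\mapsto\varphi^s$ fixes $\top$ and atoms and commutes with Boolean connectives. It sends $\mathrm O_io$ to $\top$ if $o\in\mathsf{eff}_i^+(s)$, to $\bot$ if $o\in\mathsf{eff}_i^-(s)$, and to itself otherwise. Finally,
$$(\Box_i\varphi)^s=\Box_i\bigwedge_{s\mathcal T_it}(\mathsf{pre}(t)\to\varphi^t).$$
By induction, $\varphi$ holds at a world $(w,s)$ of the product iff $\varphi^s$ holds at $w$.

## 3 Closure, semantically

**Definition 4 (Safety).** An event model $\mathcal E$ is *safe* for $\mathfrak M$ if $\mathcal M\otimes\mathcal E\in\mathfrak M$ whenever $\mathcal M\in\mathfrak M$ and the product is defined. It is *robust* for $\mathfrak M$ if it is safe however its preconditions are chosen. Two event models are *equivalent over* $\mathfrak M$ if, for each $\mathcal M\in\mathfrak M$, their products with $\mathcal M$ are both undefined or are isomorphic by a map that keeps first coordinates.

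The safe event models form the largest solution of the closure problem. The robust ones form the largest solution that can be specified without mentioning preconditions.

**Closure for group properties** Say that $\mathcal E$ *$f$-satisfies* $\mathsf{EMP}^*(\mathbb P)$ if the two inclusions for $\mathbb P$ in Table 2 hold whenever $i\in Dom(f)$ and $s\mathcal T_it$.

| Quantifier | First inclusion | Second inclusion |
|---|---|---|
| for all | $\mathsf{eff}_i^\epsilon(s)\subseteq\bigcap_j\mathsf{eff}_j^\delta(t)$ | $\bigcup_j\mathsf{eff}_j^{\bar\delta}(t)\subseteq\mathsf{eff}_i^{\bar\epsilon}(s)$ |
| for some | $\mathsf{eff}_i^\epsilon(s)\subseteq\bigcup_j\mathsf{eff}_j^\delta(t)$ | $\bigcup_j\mathsf{eff}_j^{\bar\delta}(t)\subseteq\mathsf{eff}_i^{\bar\epsilon}(s)\cup\bigcup_j\mathsf{eff}_j^\delta(t)$ |

*Table 2: The conditions $\mathsf{EMP}^*(\mathbb P)$, with $j$ ranging over $f(i)$.*

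Deleting the last union in the second row gives the conditions $\mathsf{EMP}(\mathbb P)$ of [12]. Theorem 2 of [12] states that event models $f$-satisfying $\mathsf{EMP}(\mathbb P)$ are safe for $\mathfrak M(f\text{-}\mathbb P)$. Our first result weakens that hypothesis and supplies the converse.

**Theorem 1 (Exact closure for group properties).** *Let $\mathfrak M=\mathfrak M(f_1\text{-}\mathbb P_1,\dots,f_m\text{-}\mathbb P_m)$, let $\mathcal E$ be an event model, and put $k=|X(\mathcal E)|$.*

*(i) $\mathcal E$ is robust for $\mathfrak M$ iff $s\mathcal T_it$ and $a\to_ib$ imply $s_o(a)\to_it_o(b)$ for every $o\in X(\mathcal E)$. When $m=1$, this holds iff $\mathcal E$ $f_1$-satisfies $\mathsf{EMP}^*(\mathbb P_1)$.*

*(ii) $\mathcal E$ is safe for $\mathfrak M$ iff it is equivalent over $\mathfrak M$ to an event model that $f_r$-satisfies $\mathsf{EMP}^*(\mathbb P_r)$ for every $r$. The latter can be chosen with at most $|\mathcal S|\,2^{nk}$ events.*

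The extra union in Table 2 is needed for (ii), and so is the factor $2^{nk}$.

**Proposition 1.** *Let $\mathbb P$ be a "for some" property, and suppose $|f(i)|\geq2$ for some $i$. Some event model is robust for $\mathfrak M(f\text{-}\mathbb P)$ but is not equivalent over this class to any event model $f$-satisfying $\mathsf{EMP}(\mathbb P)$.*

**Proposition 2.** *Let $\mathfrak M$ be defined by positive introspection, $\bigwedge_i(\mathrm O_ix\to\Box_i\mathrm O_ix)$. For each finite $k\leq|\mathbf O|$ there is a safe $\mathcal E$ with $nk+1$ events and $|X(\mathcal E)|=k$ such that every robust event model equivalent to it over $\mathfrak M$ has at least $2^{nk}$ events.*

**Example 1 (Handing over an object).** Take three agents, let $f=\{(1,\{2,3\})\}$, and impose all four "for some" properties. Together they say $\Box_1(\mathrm O_2x\leftrightarrow\neg\mathrm O_3x)$: agent 1 believes that each object belongs to exactly one of the others. A public transfer of $o$ from 2 to 3 is a single event, reflexive for all agents, with precondition $\mathrm O_2o$ and effects $\mathsf{eff}_2^-=\mathsf{eff}_3^+=\{o\}$. It satisfies Table 2, so it is safe.

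No finite sequence of event models satisfying the conditions of [12] performs this transfer. For $s\mathcal T_1t$, the conditions for preservation and anti-inversion give
$$\mathsf{eff}_2^-(t)\subseteq\mathsf{eff}_1^-(s)\cap\mathsf{eff}_1^+(s)=\emptyset .$$
Such event models therefore preserve the global truth of $\Box_1\mathrm O_2o$. The transfer falsifies this formula in the one-world reflexive model where 2 owns everything and 3 owns nothing.

**Closure for arbitrary schemas** An S5 event model without effects preserves S5. The following notion extends this familiar pattern to ownership, by asking the event model itself to have the required properties.

**Definition 5 (Conformity).** Given an event model $\mathcal F$, let $\widehat{\mathcal F}$ be the $\mathbf O$-model on its events and relations in which agent $i$ owns $\mathsf{eff}_i^+(e)$ at $e$ and all atoms are false. We say that $\mathcal F$ *conforms to* $(\gamma,\Lambda)$ if

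- its relations satisfy $\Lambda$;
- $\mathsf{eff}_i^+(e)\cup\mathsf{eff}_i^-(e)=X(\mathcal F)$ for all $i$ and $e$;
- $\widehat{\mathcal F}\models\gamma(o)$ for every $o\in X(\mathcal F)$.

Conformity ignores preconditions and can be checked in polynomial time. To obtain conforming event models, we filtrate the whole class at once.

**Lemma 1.** *Let $\mathfrak M=\mathfrak M(\gamma,\Lambda)$ be non-empty, and let $Y\subseteq\mathbf O$ be finite and non-empty. Let $\Delta$ be a finite subformula-closed set that mentions only objects in $Y$ and contains $\gamma(o)$ and every $\mathrm O_io$ for $o\in Y$. There is $\mathcal N\in\mathfrak M$, with at most $4^{|\Delta|}$ worlds, such that each $\mathcal M\in\mathfrak M$ has a homomorphism $\tau$ into $\mathcal N$ under which $w$ and $\tau(w)$ always agree on $\Delta$.*

Given $\mathcal E$, let $Y$ consist of the objects mentioned anywhere in $\mathcal E$ and one further object, if there is one. Let $\Delta$ consist of the subformulas of all $\mathsf{pre}(s)$, $\mathrm O_io$, $\gamma(o)$ and $\gamma(o)^s$, for $o\in Y$. We call the resulting model the *test model* $\mathcal N_{\mathcal E}$.

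**Theorem 2 (Exact closure for schemas).** *Let $\mathfrak M=\mathfrak M(\gamma,\Lambda)$ be non-empty, and let $\mathcal E$ be an event model.*

*(i) $\mathcal E$ is safe for $\mathfrak M$ iff $\mathcal N_{\mathcal E}\otimes\mathcal E$ is undefined or belongs to $\mathfrak M$. Safety is decidable from $\gamma$, $\Lambda$ and $\mathcal E$.*

*(ii) If $\mathcal E$ is safe, it is equivalent over $\mathfrak M$ to a conforming event model. The number of events needed is at most exponential in a polynomial of $n$ and the sizes of $\gamma$ and $\mathcal E$.*

*(iii) If $\gamma$ is a box schema, every conforming event model is robust. In this case, $\mathcal E$ is safe iff it is equivalent over $\mathfrak M$ to a conforming event model.*

Nothing is assumed about the relations of $\mathcal E$. For example, taking $\gamma=\top$ shows that an event model preserves S5 exactly when it is equivalent over S5 to one whose relations are equivalence relations.

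The restriction to box schemas in (iii) cannot be avoided by choosing a different condition on arrows and effects.

**Theorem 3 (Limits of conditions on effects).** *For a class $\mathfrak M=\mathfrak M(\gamma)$ without frame conditions, the following are equivalent.*

*(i) Every safe event model is equivalent over $\mathfrak M$ to a robust one.*

*(ii) $\mathfrak M$ is closed under submodels.*

*(iii) $\mathfrak M=\mathfrak M(\gamma')$ for some box schema $\gamma'$.*

## 4 Closure, computationally

Fix a schema $\gamma$ and let $\mathfrak M=\mathfrak M(\gamma)$, with no frame conditions. We ask how hard it is to decide whether an input event model is safe.

The *height* of a world is the supremum of the lengths of the paths starting there, using arrows of any agents. A *failure* of $\mathcal E$ is a world $(w,s)$ of some $\mathcal M\otimes\mathcal E$, with $\mathcal M\in\mathfrak M$, at which an instance of $\gamma$ is false. The height of this failure is the height of $w$ in $\mathcal M$.

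**Theorem 4 (Trichotomy).** *Fix $\mathsf{Ag}$, $\mathbf O$ and any schema $\gamma$. Safety for $\mathfrak M(\gamma)$ is*

*(i) trivial, if every event model is safe;*

*(ii) coNP-complete, if unsafe event models exist and there is an $N$ such that each of them has a failure of height at most $N$;*

*(iii) PSPACE-complete in all other cases.*

*For a group class, case (i) holds iff no agent in $\bigcup_rDom(f_r)$ has an arrow in the sign graph. Otherwise, case (ii) holds if the sign graph is acyclic, and case (iii) holds if it has a cycle.*

All three cases occur with a single agent. Imposing all four properties of Table 1 leaves no arrows. Imposing all but preservation leaves just the arrow from $+$ to $-$. Preservation alone allows loops, so safety is already PSPACE-complete for positive introspection.

## 5 Closure, syntactically

Let $\mathfrak M$ be a group class, and let $\mathsf L$ be multi-agent $\mathsf K$ with all instances of the defining schemas as axioms. By [12, Theorem 1], $\mathsf L$ is sound and strongly complete for $\mathfrak M$.

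Given a non-empty class $\star$ of event models, extend $\mathcal L$ with operators $[\mathcal E,s]$ for $\mathcal E\in\star$. The formula $[\mathcal E,s]\varphi$ holds at $w$ iff $\mathsf{pre}(s)$ fails at $w$ or $\varphi$ holds at $(w,s)$ in the product. Let $\mathsf L^!(\star)$ have the axioms and rules of $\mathsf L$ over this language, replacement of provable equivalents outside preconditions, and the reduction axioms of [12]:
$$\begin{aligned}
[\mathcal E,s]\alpha&\leftrightarrow(\mathsf{pre}(s)\to\alpha^s)\qquad(\alpha=\top,\ p,\ \mathrm O_io),\\
[\mathcal E,s]\neg\varphi&\leftrightarrow(\mathsf{pre}(s)\to\neg[\mathcal E,s]\varphi),\\
[\mathcal E,s](\varphi\wedge\psi)&\leftrightarrow([\mathcal E,s]\varphi\wedge[\mathcal E,s]\psi),\\
[\mathcal E,s]\Box_i\varphi&\leftrightarrow\Big(\mathsf{pre}(s)\to\bigwedge_{s\mathcal T_it}\Box_i[\mathcal E,t]\varphi\Big).
\end{aligned}$$

Theorem 3 of [12] treats the event models that satisfy the conditions $\mathsf{EMP}$. The same reduction method covers all those described in Theorem 1(ii). Adding any other event model makes the calculus unsound, a phenomenon observed for announcements in [3].

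**Theorem 5 (Maximal dynamic completeness).** *For a group class $\mathfrak M$, the logic $\mathsf L^!(\star)$ is sound iff every member of $\star$ is safe for $\mathfrak M$. In that case it is also strongly complete.*

## 6 Conclusion and future work

For the group properties, and more generally for box schemas with the four frame conditions considered here, the safe updates are exactly those represented by event models that satisfy the properties themselves. A modeller who uses only conforming event models therefore loses no safe update, although the representation may be exponentially larger.

Two extensions remain open. One is to classify the complexity of safety in the presence of frame conditions, where we have proved only decidability. The other is to allow schemas relating several objects, as needed for the operations of justification logic. There an affected object can interact with an unaffected one, so conformity would have to be redefined.

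## Appendix

We use the invariance of modal truth under generated submodels, disjoint unions and bounded morphisms [5], together with three observations.

**(A) Copying.** Membership in $\mathfrak M(\gamma,\Lambda)$ does not depend on the valuation. For any $g:\mathbf O\to\mathbf O$, it is preserved by giving each object $o$, at every world, the vector of $g(o)$. Likewise, a $\Lambda$-model that globally satisfies $\gamma(o)$ for all $o$ in a non-empty set $Y$ becomes a member of the class when all other objects copy a fixed element of $Y$.

**(B) Reflection.** Let $h$ be a homomorphism such that $o$ always has the same vector at $w$ and at $h(w)$. If $\gamma$ is a box schema and $\gamma(o)$ holds at $h(w)$, then it holds at $w$. This follows by induction on $\gamma$.

**(C) Finitely many instances suffice.** Let $Y$ be as in the definition of $\mathcal N_{\mathcal E}$. Suppose $\mathcal M$ is in the class and $\gamma(o')$ fails at a world $(w,s)$ of $\mathcal M\otimes\mathcal E$. Then, for some $o\in Y$, the formula
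$$\mathsf{pre}(s)\wedge\neg\gamma(o)^s\tag{1}$$
holds at $w$ in a model of the class on the same frame. If $o'\in Y$, take $o=o'$. Otherwise exchange $o'$ with the extra object of $Y$, which is harmless because $\mathcal E$ mentions neither.

### Theorem 1

*Proof.* **(i)** If $o$ has vector $a$ at $w$, it has vector $s_o(a)$ at $(w,s)$. For $o\notin X(\mathcal E)$ the map $s_o$ is the identity. Hence the condition implies safety, whatever the preconditions.

Conversely, let $\mathcal E$ be robust, $s\mathcal T_it$ and $a\to_ib$. Take two worlds with the single arrow $w\mathcal R_iu$, and give all objects vector $a$ at $w$ and $b$ at $u$. This model is in $\mathfrak M$. Updating it with all preconditions replaced by $\top$ shows that $s_o(a)\to_it_o(b)$.

Now consider a single property $f\text{-}\mathbb P$. For $i\notin Dom(f)$ the condition is vacuous. For $i\in Dom(f)$, let $D$ be the set of vectors with sign $\delta$ at all (respectively, some) $j\in f(i)$. Then $a\to_ib$ iff $a_i=\bar\epsilon$ or $b\in D$. Fix $s\mathcal T_it$ and $o$.

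**Case: $o\in\mathsf{eff}_i^{\bar\epsilon}(s)$.** Neither the condition nor Table 2 requires anything of $o$.

**Case: $o\in\mathsf{eff}_i^\epsilon(s)$.** Every vector is the target of an $i$-arrow, so the condition says that $t_o$ maps every vector into $D$. This holds iff $t_o$ overwrites all (respectively, some) coordinates in $f(i)$ by $\delta$. That is the first inclusion for $o$, and it implies the second for $o$.

**Case: $o$ is in neither set.** The condition says that $t_o(D)\subseteq D$. In the "for all" version, this holds iff no coordinate in $f(i)$ is overwritten by $\bar\delta$. In the "for some" version, it holds if some such coordinate is overwritten by $\delta$, or if none is overwritten by $\bar\delta$. Otherwise it fails at the vector whose only $\delta$ is at an overwritten coordinate in $f(i)$. In both versions we obtain the second inclusion for $o$.

**(ii)** By (i), an event model satisfying all the conditions $\mathsf{EMP}^*(\mathbb P_r)$ preserves each property separately. It is therefore safe for $\mathfrak M$, as is every event model equivalent to it.

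For the converse, let $\mathcal E$ be safe and put $X=X(\mathcal E)$. Define $\mathcal F$ on the pairs $(s,\alpha)$ with $s\in\mathcal S$ and $\alpha:X\to\{+,-\}^{\mathsf{Ag}}$ by
$$\mathsf{pre}(s,\alpha)=\mathsf{pre}(s)\wedge\bigwedge_{o\in X,\,i\in\mathsf{Ag}}\mathrm O_i^{\alpha(o)_i}o,\qquad \mathsf{eff}_i^\epsilon(s,\alpha)=\{o\in X\mid s_o(\alpha(o))_i=\epsilon\}.$$
Put an $i$-arrow from $(s,\alpha)$ to $(t,\beta)$ iff $s\mathcal T_it$ and $s_o(\alpha(o))\to_it_o(\beta(o))$ for all $o\in X$.

The event $(s,\alpha)$ acts on the vectors of $o\in X$ as the constant map with value $s_o(\alpha(o))$. An arrow of the sign graph of $\mathfrak M$ is also an arrow of the sign graph of each single property. By (i), then, $\mathcal F$ $f_r$-satisfies $\mathsf{EMP}^*(\mathbb P_r)$ for each $r$.

Let $\mathcal M\in\mathfrak M$, and let $\alpha_w$ list the vectors of the objects in $X$ at $w$. The map $(w,s)\mapsto(w,(s,\alpha_w))$ is a bijection between the worlds of the two products. It respects atoms and ownership, and it reflects arrows. It also preserves arrows, since $\mathcal M\otimes\mathcal E\in\mathfrak M$ guarantees the additional requirement in the definition of the arrows of $\mathcal F$. ∎

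### Proposition 1

*Proof.* Choose distinct $j,l\in f(i)$ and an object $o$. Take two events with precondition $\top$, the single arrow $s\mathcal T_it$, and no effects except $\mathsf{eff}_j^{\bar\delta}(t)=\mathsf{eff}_l^\delta(t)=\{o\}$. This event model satisfies Table 2, so it is robust.

Let $\mathcal M$ have two worlds and the single arrow $w\mathcal R_iu$, with all signs $\epsilon$ at $w$ and all signs $\delta$ at $u$. It belongs to the class, and its update satisfies $\mathrm O_i^\epsilon o\wedge\Diamond_i\mathrm O_j^{\bar\delta}o$ at $(w,s)$. If this formula holds anywhere in $\mathcal M\otimes\mathcal F$, then $\mathcal F$ has an $i$-arrow from some $e$ to some $e'$ with $o\notin\mathsf{eff}_i^{\bar\epsilon}(e)$ and $o\in\mathsf{eff}_j^{\bar\delta}(e')$. This violates $\mathsf{EMP}(\mathbb P)$. ∎

### Proposition 2

*Proof.* Fix a set $X$ of $k$ objects. Let $s_0$ have precondition $\top$ and no effects. For each agent $i$ and each $o\in X$, let $s_{i,o}$ have precondition $\Box_i\mathrm O_io$ and the sole effect of giving $o$ to $i$. All relations are universal.

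This event model is safe. If $i$ owns $o$ at $(w,s)$, then $\Box_i\mathrm O_io$ holds at $w$, either by introspection or by the precondition, and no event removes an object.

Let $\mathcal F$ be robust and equivalent to it. By Theorem 1(i), the sets $\mathsf{eff}_i^+$ do not decrease along the $i$-arrows of $\mathcal F$. Choose any sets $A_i=\{o^i_1,\dots,o^i_{m_i}\}\subseteq X$. Form a model from chains
$$w^i_0\ \mathcal R_i\ w^i_1\ \mathcal R_i\cdots\mathcal R_i\ w^i_{m_i}=c\qquad(i\in\mathsf{Ag})$$
that share only their last world $c$. Put $\mathcal O_i(w^i_r)=\{o^i_1,\dots,o^i_r\}$, and let all remaining ownership sets be empty. This model is in $\mathfrak M$. Its update contains, for each $i$, the $i$-path
$$(w^i_0,s_{i,o^i_1}),\ \dots,\ (w^i_{m_i-1},s_{i,o^i_{m_i}}),\ (c,s_0).$$

Let $(c,e)$ be the image of $(c,s_0)$ in the product with $\mathcal F$. In the image of the path, the event paired with $w^i_{r-1}$ must give $o^i_r$ to $i$. Hence $A_i\subseteq\mathsf{eff}_i^+(e)$. Since $i$ owns exactly $A_i$ at $(c,e)$, equality holds. The $2^{nk}$ choices of $(A_i)_i$ thus give distinct events of $\mathcal F$. ∎

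### Lemma 1

*Proof.* We may assume that $\Lambda(i)$ contains each of the four conditions that it implies. Put $\Delta^+=\Delta\cup\{\Box_i\Box_i\psi\mid\Box_i\psi\in\Delta\}$. Let $\tau(w)$ be the set of formulas of $\Delta^+$ true at $w$. The worlds of $\mathcal N$ are all sets $\tau(w)$ arising in models of $\mathfrak M$.

Atoms and the ownership of objects in $Y$ are read off by membership. Other objects copy a fixed element of $Y$. Put an $i$-arrow from $\Phi$ to $\Psi$ iff the following hold for every $\Box_i\psi\in\Delta$, where $\Box$ stands for $\Box_i$.

- (a) $\Box\psi\in\Phi$ implies $\psi\in\Psi$.
- (b) If $\Lambda(i)$ contains symmetry: $\Box\psi\in\Psi$ implies $\psi\in\Phi$.
- (c) If it contains transitivity: $\Box\psi\in\Phi$ implies $\Box\psi\in\Psi$.
- (d) If it contains Euclideanness: the statements $\Box\Box\psi\in\Phi$, $\Box\Box\psi\in\Psi$ and $\Box\psi\in\Psi$ are equivalent, and they imply $\psi\in\Psi$.

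The map $\tau$ is a homomorphism. This is immediate for (a)–(c). For (d), note that $wRu$ in a Euclidean relation implies $uRu$ and $R^2(w)=R^2(u)=R(u)$.

By induction, a formula of $\Delta$ holds at $\Phi$ iff it belongs to $\Phi$. For a box in $\Phi$, use (a). For a box outside $\Phi=\tau(w)$, apply $\tau$ to a refuting successor of $w$. In particular, $\mathcal N\models\gamma(o)$ for $o\in Y$, and hence for all $o$.

It remains to check $\Lambda$. Reflexivity is inherited through $\tau$. If Euclideanness is not required, then at most one of symmetry and transitivity is required. Conditions (a) and (b) define a symmetric relation, and (a) and (c) define a transitive one.

Suppose Euclideanness is required. If $\Psi$ and $\Psi'$ are successors of $\Phi$, then by (d) the formulas $\Box\psi$ and $\Box\Box\psi$ have one common membership value in both sets. When they belong to them, so does $\psi$. Thus $(\Psi,\Psi')$ satisfies (a)–(d), and the relation is Euclidean.

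If transitivity is required but symmetry is not, the relation is the intersection of two transitive relations: the one defined by (a) and (c), and the one defined by (d).

If symmetry is required, then $\Box\psi\leftrightarrow\Box\Box\psi$ is valid in the class. Along an arrow from $\Phi$ to $\Psi$, (d) therefore gives $\Box\psi$ and $\Box\Box\psi$ one common membership value in both sets. When they belong to them, so does $\psi$, by (a) and (b). Hence the reverse pair satisfies (a)–(d). The relation is symmetric and Euclidean, and so also transitive. ∎

### Theorem 2

*Proof.* Write $\mathcal N=\mathcal N_{\mathcal E}$.

**(i)** Necessity holds because $\mathcal N\in\mathfrak M$. Conversely, suppose that $\mathcal M\in\mathfrak M$ and that $\mathcal M\otimes\mathcal E$ is defined but is not in $\mathfrak M$. Since $\Delta$ contains the preconditions, $(w,s)\mapsto(\tau(w),s)$ is a homomorphism into $\mathcal N\otimes\mathcal E$.

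If an instance of $\gamma$ fails, then by (C) some formula (1) is satisfiable in $\mathfrak M$. By Lemma 1 it is satisfied in $\mathcal N$, so $\mathcal N\otimes\mathcal E\notin\mathfrak M$.

If a frame condition fails, there is a configuration of at most three worlds in which the premises of that condition hold but the required $i$-arrow, from $(w,s)$ to $(u,t)$, is missing. As $\mathcal M$ satisfies the condition, $w\mathcal R_iu$ holds, so $s\mathcal T_it$ does not. The image of the configuration therefore violates the same condition in $\mathcal N\otimes\mathcal E$.

We have shown that an unsafe $\mathcal E$ has a witness with at most $4^{|\Delta|}$ worlds, whose update violates $\Lambda$ or some $\gamma(o)$ with $o\in Y$. By (A), only the atoms in $\Delta$ and the objects in $Y$ matter. A finite search therefore decides safety.

**(ii)** If $\mathcal N\otimes\mathcal E$ is undefined, no precondition is satisfiable in $\mathfrak M$. Take one event, reflexive for all agents, with precondition $\bot$ and no effects.

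Otherwise let the events and arrows of $\mathcal F$ be the worlds $(\Phi,s)$ and arrows of $\mathcal N\otimes\mathcal E$. Put
$$\mathsf{pre}(\Phi,s)=\bigwedge_{\varphi\in\Phi}\varphi\wedge\bigwedge_{\varphi\in\Delta^+\setminus\Phi}\neg\varphi .$$
Let $\mathsf{eff}_i^+(\Phi,s)$ consist of the objects of $X(\mathcal E)$ that $i$ owns at $(\Phi,s)$ in $\mathcal N\otimes\mathcal E$. Let $\mathsf{eff}_i^-(\Phi,s)$ be the rest of $X(\mathcal E)$. Safety gives $\mathcal N\otimes\mathcal E\in\mathfrak M$, so $\mathcal F$ conforms.

For $\mathcal M\in\mathfrak M$, consider the map $(w,s)\mapsto(w,(\tau(w),s))$. It is a bijection between the worlds of $\mathcal M\otimes\mathcal E$ and $\mathcal M\otimes\mathcal F$, because $w$ and $\tau(w)$ satisfy the same preconditions of $\mathcal E$. It preserves and reflects arrows, because $w\mathcal R_iu$ already implies an $i$-arrow from $\tau(w)$ to $\tau(u)$. Objects in $X(\mathcal E)$ have the same vectors at $w$ and $\tau(w)$, so they receive the same vectors in the two products. Atoms and other objects are unchanged. Thus the map is an isomorphism.

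Finally, $\mathcal F$ has at most $|\mathcal S|\,4^{|\Delta|}$ events. For each $o\in Y$, each event and each subformula of $\gamma(o)$, regression contributes $O(|\mathcal S|)$ new subformulas beyond those of the preconditions. Hence $|\Delta|$ is polynomially bounded.

**(iii)** Let $\mathcal F$ conform and let $\mathcal M\in\mathfrak M$. The four frame conditions are preserved by direct products and induced substructures, so $\mathcal M\otimes\mathcal F$ satisfies $\Lambda$ when defined. For $o\notin X(\mathcal F)$, apply (B) to the projection into $\mathcal M$. For $o\in X(\mathcal F)$, every event overwrites the entire vector of $o$, so (B) applies to the projection into $\widehat{\mathcal F}$. Thus every $\gamma(o)$ holds globally.

Preconditions played no part, so $\mathcal F$ is robust. The characterisation now follows from (ii). ∎

### Theorem 3

*Proof.* All three statements hold for the empty class, so assume $\mathfrak M\neq\emptyset$. Theorem 2 gives (iii) ⇒ (i).

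**[(i) ⇒ (ii)]** The identity update is safe. Let $\mathcal F$ be a robust event model equivalent to it. Given $\mathcal M\in\mathfrak M$ and a non-empty set $U$ of worlds, we may assume by (A) that an atom $p$ holds exactly on $U$. Conjoin $p$ to every precondition of $\mathcal F$. The resulting product lies in $\mathfrak M$ by robustness, and it is isomorphic to the submodel on $U$.

**[(ii) ⇒ (iii)]** Let $d$ be the modal depth of $\gamma$. Up to equivalence there are finitely many box schemas of depth at most $d$. Let $\gamma'$ be the conjunction of those whose instances are valid in $\mathfrak M$. Then $\mathfrak M\subseteq\mathfrak M(\gamma')$.

Let $\mathcal M\in\mathfrak M(\gamma')$, and fix a world $w$ and an object $o$. Let $\theta_u^0(x)$ be the conjunction of literals describing the vector of $o$ at $u$, and put
$$\theta_u^{l+1}=\theta_u^0\wedge\bigwedge_i\bigwedge_{u\mathcal R_iv}\Diamond_i\theta_v^l .$$
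These conjunctions are finite once repetitions are removed. The schema $\neg\theta_w^d$ is equivalent to a box schema of depth at most $d$, and it fails in $\mathcal M$. It is therefore not valid in $\mathfrak M$. By (A), $\theta_w^d(o)$ holds somewhere in a model $\mathcal K\in\mathfrak M$.

Let $\mathcal U$ be the unravelling of $\mathcal M$ from $w$, cut at depth $d$. Working down from the root, choose a homomorphism $h:\mathcal U\to\mathcal K$ that sends a copy of $u$ at depth $l$ to a world satisfying $\theta_u^{d-l}(o)$. It preserves the vectors of $o$. Reassign the atoms and the other objects in $\mathcal U$ so that $h$ preserves them too.

In the disjoint union of $\mathcal U$ and $\mathcal K$, add an $i$-arrow from each $v\in\mathcal U$ to every $i$-successor of $h(v)$. Then $h\cup\mathrm{id}$ is a bounded morphism onto $\mathcal K$, so the enlarged model is in $\mathfrak M$. By (ii), so is its submodel $\mathcal U$. Hence $\gamma(o)$ holds at the root of $\mathcal U$. Since it has depth $d$ and mentions only $o$, it holds at $w$ in $\mathcal M$. ∎

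### Theorem 4

*Proof.* Let $d$ be the modal depth of $\gamma$. Let $\mathrm{Sub}$ consist of the subschemas of $\gamma$ and all $\mathrm O_ix$. The *kind* of $o$ at $w$ is the set of $\psi\in\mathrm{Sub}$ such that $\psi(o)$ holds at $w$. There are at most $\kappa=2^{|\mathrm{Sub}|}$ kinds. Let $\sigma_N$ be the conjunction of all formulas $\Box_{i_0}\cdots\Box_{i_N}\bot$, which says that the height is at most $N$.

By (C), $\mathcal E$ is unsafe iff one of the formulas (1) is satisfiable in $\mathfrak M$. Since $\gamma$ is fixed, these formulas can be listed in polynomial time. Below, $\varphi$ is one of them.

**[Membership in PSPACE]** Put $\Delta_{-1}=\{\psi(o)\mid\psi\in\mathrm{Sub},\,o\in Y\}$. For $l\geq0$, let $\Delta_l$ add to it the subformulas of $\varphi$ of modal depth at most $l$. Call $\Phi\subseteq\Delta_l$ *$l$-realised* if it is exactly the set of formulas of $\Delta_l$ true at some world of a model in $\mathfrak M$.

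A subset of $\Delta_{-1}$ proposes a kind for each $o\in Y$. By (A), whether it is realised depends only on the *set* of proposed kinds. A fixed finite table therefore decides this case.

For $l\geq0$, the set $\Phi$ is $l$-realised iff

- it respects $\top$ and the Boolean connectives, and contains $\gamma(o)$ for each $o\in Y$; and
- for each $\Box_i\psi\in\Delta_l\setminus\Phi$, some $(l-1)$-realised set omits $\psi$ and contains every $\chi$ with $\Box_i\chi\in\Phi$.

Here $\Box_i\chi\in\Delta_l$ implies $\chi\in\Delta_{l-1}$. Necessity is immediate. For sufficiency, place a new root over disjoint copies of the witnessing models, with the corresponding arrows to the witnesses. Read its atoms and its objects in $Y$ from $\Phi$. By induction, the root satisfies exactly $\Phi$ within $\Delta_l$. Now apply (A) to the remaining objects.

We run this recursion from the modal depth of $\varphi$, trying subsets one at a time. It has polynomial depth and uses polynomial space at each level.

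**[Case (ii)]** If $\mathcal E$ is unsafe, some $\varphi$ holds at a world $w$ of height at most $N$ in a model of $\mathfrak M$. Starting from $w$, choose for each selected world one refuting successor for every box false there among the subformulas of $\varphi$ and of the $\gamma(o)$, $o\in Y$. The process ends after at most $N$ rounds, so it selects polynomially many worlds. In the induced submodel, all these subformulas keep their truth values. By (A), this submodel, restricted to $Y$ and the atoms of $\varphi$, is a polynomial certificate of unsafety.

For hardness, fix an unsafe event model. Given a propositional formula $\psi$ over fresh atoms, conjoin it to every precondition. If $\psi$ is unsatisfiable, the result is never executable and so is safe. If $\psi$ is satisfiable, make it true throughout a model witnessing unsafety. The failure then persists.

**[Case (iii)]** We reduce from unsatisfiability in unimodal $\mathsf K$, which is PSPACE-complete [11]. We also use the fact that a satisfiable modal formula holds at the root of a finite tree [5].

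*Step 1: long paths can be made infinite.* Apply Lemma 1 to a set $Y_0$ of $\min(\kappa,|\mathbf O|)$ objects and to the instances of $\mathrm{Sub}$ for them. Let the resulting model $\mathcal N_0$ have $K$ worlds.

Suppose $u$ has height at least $K$ in a model of $\mathfrak M$. We claim that some finite model of $\mathfrak M$ has a world $u'$ from which a cycle is reachable and at which every object has the same kind as at $u$. By (A), we may let the objects in $Y_0$ represent all kinds occurring at $u$. The image $u'$ of $u$ in $\mathcal N_0$ has the same kinds for these objects. It starts a path of length $K$, so it reaches a cycle. A second use of (A) restores the original assignment of kinds to objects.

*Step 2: a fixed witness.* Put $N=K+d$. By assumption, some unsafe $\mathcal E$ has no failure of height at most $N$. By Theorem 2(i), it has a failure $(w,s)$ over a finite model. Unravel that model from $w$ into a tree $\mathcal U_0$. Call a node *near* if its depth is at most $d$. There are finitely many near nodes.

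At every node $u$ of depth $d$ and height at least $K$, replace the subtree by the unravelling from the world $u'$ of Step 1. Kinds are unchanged at these nodes, and hence at their ancestors. So the new tree $\mathcal U$ is in $\mathfrak M$. Each near node of $\mathcal U$ is of one of two sorts:

- its subtree is unchanged and has height less than $N$; or
- it starts an infinite path whose sequence of agents is ultimately periodic.

Choose one such sequence for each near node of the second sort, and let $L$ be the finite set of chosen sequences. For each event $t$, take a fresh atom $q_t$ and make it true at exactly those near nodes where $\mathsf{pre}(t)$ held in $\mathcal U_0$. All these choices are independent of the input.

*Step 3: the reduction.* Let $\psi$ be a unimodal formula. For $0\leq l\leq d$ and $\lambda=j_0j_1\cdots\in L$, take a fresh copy of the atoms of $\psi$ and a fresh marker atom $z_{l,\lambda}$. Obtain $\psi_{l,\lambda}$ by renaming the atoms to this copy and replacing each box that lies under $r$ other boxes by $\Box_{j_r}(z_{l,\lambda}\to\cdot\,)$. Put $\psi^*=\bigvee_{l,\lambda}\psi_{l,\lambda}$. Let $\mathcal E_\psi$ be $\mathcal E$ with the preconditions
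$$(\sigma_N\wedge\mathsf{pre}(t))\ \vee\ (\neg\sigma_N\wedge q_t\wedge\psi^*).$$
It is computable from $\psi$ in polynomial time.

Suppose $\psi$ is unsatisfiable. Then so is each $\psi_{l,\lambda}$. Indeed, a model of it would yield a model of $\psi$ on the pairs $(v,r)$, with an arrow from $(v,r)$ to $(v',r+1)$ iff $v\mathcal R_{j_r}v'$ and $z_{l,\lambda}$ holds at $v'$. Consequently, for $\mathcal M\in\mathfrak M$, the product $\mathcal M\otimes\mathcal E_\psi$, when defined, is the generated submodel of $\mathcal M\otimes\mathcal E$ on the pairs whose first coordinate has height at most $N$. It contains no failure, so $\mathcal E_\psi$ is safe.

Suppose instead that $\psi$ holds at the root of a finite tree $\mathcal B$. Form $\mathcal U'$ from $\mathcal U$ by recursively taking countably many copies of every child. It maps onto $\mathcal U$ by a bounded morphism, so it is in $\mathfrak M$.

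Let $v$ be a near node of the second sort in $\mathcal U'$, with depth $l$ and chosen sequence $\lambda$. The copies allow us to embed $\mathcal B$ injectively with root $v$, sending arrows that leave level $r$ to $j_r$-arrows. Mark the image with $z_{l,\lambda}$, and give it the valuation of $\mathcal B$ on the corresponding copy of the atoms. Do this for all such $v$, leaving the markers false elsewhere. The assignments do not interfere: nodes of equal depth have disjoint subtrees, and nodes of different depths use different atoms. Hence $\psi^*$ holds at all these nodes.

At every near node of $\mathcal U'$, the new precondition of $t$ now holds iff $\mathsf{pre}(t)$ held at the corresponding node of $\mathcal U_0$. For the first sort this follows from the first disjunct, and for the second sort from the second. Ownership at near nodes is also unchanged. Thus, up to depth $d$, the products $\mathcal U'\otimes\mathcal E_\psi$ and $\mathcal U_0\otimes\mathcal E$ differ only in atoms and in the duplication of successors. Neither affects an instance of $\gamma$, so the failure at the root persists and $\mathcal E_\psi$ is unsafe.

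**[Group classes]** Put $A=\bigcup_rDom(f_r)$. If no agent in $A$ has an arrow in the sign graph, these agents have empty relations in all models of the class and in all their updates. Every event model is then safe.

Otherwise choose $i\in A$ with an arrow. Some pair $(a',b')$ is not an $i$-arrow: for a property constraining $i$, take $a'_i=\epsilon$ and $b'$ constantly $\bar\delta$. Let $\mathcal G_\chi$ have two events, the single arrow $s\mathcal T_it$, and preconditions $\chi$ and $\top$. Let $s$ and $t$ overwrite the vector of a fixed object by $a'$ and $b'$, respectively. Its failures are exactly the pairs $(w,s)$ such that $\chi\wedge\Diamond_i\top$ holds at $w$.

The sign graph is itself a model of the class when every object has vector $a$ at node $a$. Hence $\mathcal G_\top$ is unsafe. If the graph is acyclic, all heights in the class are less than $2^n$, and case (ii) holds.

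If there is a cycle, take a node $a$ on it, and let the arrow of the cycle leaving $a$ belong to agent $j$. If $j\neq i$, change $a_i$ so that $a$ has an $i$-successor. This leaves its $j$-successors unchanged, as they depend only on $a_j$. In either case we obtain a node of infinite height with an $i$-successor. For every $N$, therefore, $\mathcal G_{\neg\sigma_N}$ is unsafe and has no failure of height at most $N$. This is case (iii). ∎

### Theorem 5

*Proof.* Let $\gamma$ be the conjunction of the defining schemas. Since $\gamma(o)\leftrightarrow\top$ is provable, replacement and the first reduction axiom yield $[\mathcal E,s]\gamma(o)$ for all $\mathcal E\in\star$, all $s$ and all $o$. If the logic is sound, these formulas are valid in $\mathfrak M$. This says precisely that each $\mathcal E\in\star$ is safe.

Conversely, suppose that every member of $\star$ is safe. The reduction axioms hold in all models, and modus ponens and necessitation preserve validity in $\mathfrak M$. Replacement does so too, by induction on the context. In the step for $[\mathcal E,s]$, safety puts the updated model in $\mathfrak M$, where the induction hypothesis applies.

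For completeness we use inside-out reduction, as in [12, 16]. For static $\varphi$, induction on $\varphi$ shows that $[\mathcal E,s]\varphi$ is provably equivalent to a static formula, since preconditions are static. Repeatedly replacing innermost dynamic subformulas then gives every formula $\varphi$ a provably equivalent static formula $\varphi^\circ$. If $\varphi$ is a local consequence of $\Gamma$ over $\mathfrak M$, then by soundness $\varphi^\circ$ is a local consequence of $\Gamma^\circ$. Strong completeness of $\mathsf L$ gives $\Gamma^\circ\vdash_{\mathsf L}\varphi^\circ$, and hence $\Gamma\vdash_{\mathsf L^!(\star)}\varphi$. ∎
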